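\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathcal E}
\newcommand{\uE}{\underline{\mathcal E}}
\newcommand{\UU}{\mathcal U}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Leb}{\mathrm{Leb}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Global convergence of binary interaction methods\\
without well-prepared data}
\author{Claude}
\date{Autonomous unpublished manuscript}

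\begin{document}
\maketitle

\begin{abstract}
We study the kinetic optimization method of Benfenati, Borghi and Pareschi in its
purely binary form, where a particle receives information only from its collision
partner. The known convergence theorem for this Boltzmann equation requires
interaction parameters that are exponentially small in the inverse temperature
$\beta$, and an initial distribution that is almost a Dirac mass. We remove both
requirements for nonconvex objectives with a nondegenerate global minimizer. For
large $\beta$, under parameter conditions that do not involve $\beta$, a solution
with the minimizer in its initial support converges to a Dirac mass. The
optimality gap of the limit is at most the Laplace error of the initial datum plus
an exponentially small term. For Gaussian noise the gap is $O(1/\beta)$ and is
reached at an exponential rate independent of $\beta$. If the objective is also
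confining, the support condition can be dropped. A counterexample shows that the
Laplace estimate can fail at a degenerate minimizer.
\end{abstract}

\tableofcontents

\section{Introduction}

Consensus-based optimization (CBO) \cite{PTTM,CCTT,CJLZ} is a family of
gradient-free particle methods for the problem
\begin{equation}\label{eq:problem}
v^\star\in\operatorname*{argmin}_{v\in\RR^d}\EE(v).
\end{equation}
Each particle drifts towards the mean of the whole population, weighted by the
Gibbs factor $e^{-\beta\EE}$. When the inverse temperature $\beta$ is large, the
Laplace principle places this mean close to the best particles, however few they
are.

The first convergence proofs \cite{CCTT,CJLZ} combine decay of the variance with a
lower bound on the integral of $e^{-\beta\EE}$. They need well-prepared, that is,
highly concentrated, initial data. Fornasier, Klock and Riedl \cite{FKR} removed
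this restriction by following the distance to $v^\star$ and the mass near
$v^\star$. Long-time results for variants of CBO are given in \cite{HKS,BDP,FHKM}.
Convergence has also been proved for kinetic models with leaders \cite{AFT}, with
genetic selection \cite{BP} and with jumps \cite{BIP,AAFH}; see the survey
\cite{BHP}. The proofs for all these models use Gibbs weights normalized over the
population.

In the kinetic based optimization (KBO) method of Benfenati, Borghi and Pareschi
\cite{BBP}, this collective information can be switched off. Particles then meet
in uniformly chosen pairs and move towards the weighted mean of the pair. The
experiments in \cite{BBP} show that such a rule can still find the global
minimizer, and \cite[Theorem~4.1]{BBP} gives a convergence result for its
Boltzmann equation. That theorem requires an alignment strength smaller than
$e^{-\beta(\sup\EE-\inf\EE)}$. It also requires an initial variance so small that
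the objective value at the mean changes by less than $1/\beta$ over the whole
evolution (see Remark~\ref{r:compare}). It therefore does not describe a population
that travels from a wrong well to the right one. For the related CBO schemes with
random batches, Ko, Ha, Jin and Kim \cite{KHJK} prove consensus but give no error
estimate. We are not aware of a later global convergence result for the purely
binary dynamics.

Here we prove such a result when the global minimizer is well separated and has a
positive definite Hessian. Away from $v^\star$ the objective only needs to be
continuous, and it may have any number of local minima. Theorem~\ref{t:main} gives
the error estimate of \cite{BBP}, with a smaller remainder, for data of arbitrary
variance and under parameter conditions independent of $\beta$.
Theorem~\ref{t:gauss} goes further for Gaussian noise: the mean square distance
from $v^\star$ is at most $Ce^{-ct}+C/\beta$ at all times, which is eventually below
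the bound given by the Laplace principle for data with a bounded density. For the
Rastrigin function with anisotropic noise, for example, this holds in every
dimension and for every initial density with finite variance, provided that $\beta$
is large and that the alignment strength $\lambda$ and the noise strength $\sigma$
satisfy $0<\sigma^2<\lambda(1-\lambda)$.

As in \cite{FKR}, we follow the mass near the minimizer, and as in \cite{CCTT,BBP}
we obtain the Laplace estimate from the integral of $e^{-\beta\EE}$. The new
difficulty is that a small mass near $v^\star$ exerts only a small attraction, even
for $\beta=\infty$. We must show that this mass survives and then grows. Survival
follows from a detailed balance identity for the pair weights. For Gaussian noise
we show in addition that a lower bound on the rescaled density near $v^\star$
doubles whenever the population stops making progress.

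Section~\ref{S2} recalls the model. In Section~\ref{S3} we show that the population
enters the basin of the global minimizer and concentrates there. The two
convergence theorems are proved in Section~\ref{S4}. Section~\ref{S5} contains
examples, including one showing that nondegeneracy cannot simply be omitted, and
Section~\ref{S6} lists some open questions.

\section{The kinetic model}\label{S2}

Throughout, $\EE:\RR^d\to\RR$ is continuous and attains its minimum $\uE$ at
$v^\star$. We write $B(y,R)$ for the closed ball with centre $y$ and radius $R$,
set $B_R=B(0,R)$, and denote Lebesgue measure by $\Leb$.

\subsection{The binary interaction}

Let $\lambda,\beta>0$ and $\sigma\ge0$. A particle at $v$ that meets a particle at
$v_*$ moves to
\begin{equation}\label{eq:rule}
v'=v+\lambda\gamma z+\sigma\gamma D(z)\xi,\qquad z=v_*-v,\qquad
\gamma=\gamma(v,v_*)=\frac{e^{-\beta\EE(v_*)}}{e^{-\beta\EE(v)}+e^{-\beta\EE(v_*)}}.
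\end{equation}
The entries of $\xi\in\RR^d$ are i.i.d.\ with mean zero and variance one, and
$\la\cdot\ra$ denotes expectation in $\xi$. The noise is either isotropic,
$D(z)=|z|I_d$, or anisotropic, $D(z)=\diag(z_1,\dots,z_d)$. We put $\kappa=d$ in the
first case and $\kappa=1$ in the second, so that $\la|D(z)\xi|^2\ra=\kappa|z|^2$.
This is the interaction of \cite[Section~3.1]{BBP}, which uses only the microscopic
best estimate.

For a function $\phi$ we abbreviate $\phi=\phi(v)$ and $\phi_*=\phi(v_*)$, and we put
$\gamma_*=\gamma(v_*,v)$. Then
\begin{equation}\label{eq:gamma}
\gamma+\gamma_*=1,\qquad \gamma=\gamma_*\,e^{\beta(\EE-\EE_*)},\qquad
2\gamma-1=\tanh\frac{\beta(\EE-\EE_*)}2 .
\end{equation}
The middle identity is the detailed balance relation of Barker's acceptance rule
\cite{Barker}.

\subsection{The Boltzmann equation}

For a finite nonnegative measure $f$, let
$Q(f)=\iint\mathrm{Law}(v')\,f(dv)f(dv_*)$. The particle distribution solves
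$\partial_tf_t=Q(f_t)-f_t$, or equivalently
\begin{equation}\label{eq:duhamel}
f_t=e^{-(t-s)}f_s+\int_s^te^{-(t-t')}Q(f_{t'})\,dt',\qquad 0\le s\le t.
\end{equation}
The initial datum $f_0$ is always a probability measure with finite second moment.
The map $Q$ is order preserving, and it is Lipschitz in total variation on
probability measures. Picard iteration therefore gives a unique global solution. In
total variation, this solution is $C^1$ in time and continuous in $f_0$. Since
$\la|v'|^2\ra\le C(|v|^2+|v_*|^2)$, its second moment is locally bounded in time. For
every Borel function $\phi$ of at most quadratic growth, $\int\phi\,df_t$ is thus
locally Lipschitz, and
\begin{equation}\label{eq:weak}
\frac d{dt}\int\phi\,df_t=\iint\big(\la\phi(v')\ra-\phi(v)\big).
\end{equation}
From now on, $\iint$ means integration against $f_t(dv)f_t(dv_*)$, and differential
relations hold for almost every $t$. We use the notation
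\[
m(t)=\int v\,df_t,\qquad V(t)=\frac12\int|v-m(t)|^2\,df_t,\qquad
q(v)=\int\gamma(v,v_*)\,f_t(dv_*).
\]
By \eqref{eq:gamma}, $\iint\gamma F=\frac12\iint F$ whenever $F(v,v_*)$ is
symmetric. In particular $\iint\gamma|z|^2=2V$.

\begin{lemma}\label{l:moments}
The mean and the variance satisfy
\begin{gather}
\frac{dm}{dt}=\lambda\iint\Big(\gamma-\frac12\Big)z,\qquad
\Big|\frac{dm}{dt}\Big|\le\lambda\sqrt V,\label{eq:mean}\\
-V\le\frac{dV}{dt}\le-\lambda\int q\,|v-m|^2\,df_t+(\lambda^2+\kappa\sigma^2)V.
\label{eq:var}
\end{gather}
\end{lemma}

\begin{proof}
The first line follows from \eqref{eq:weak}, $\iint z=0$ and $\iint|z|^2=4V$. Next,
\[
\frac{dV}{dt}=\frac12\iint\la|v'-m|^2\ra-V
=\lambda\iint\gamma\,(v-m)\cdot z+\frac{\lambda^2+\kappa\sigma^2}2\iint\gamma^2|z|^2 .
\]
The first equality gives the lower bound. For the upper bound, use
$\gamma^2\le\gamma$, write $z=(v_*-m)-(v-m)$, and note that
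$\iint\gamma\,(v-m)\cdot(v_*-m)=0$ by symmetry.
\end{proof}

Finally, the Laplace error $r$ of the initial datum is defined by
\begin{equation}\label{eq:laplace}
M_\alpha=\int e^{-\alpha(\EE-\uE)}\,df_0,\qquad r(\alpha)=-\frac1\alpha\log M_\alpha .
\end{equation}
If $v^\star\in\supp f_0$, then $r(\alpha)\to0$ as $\alpha\to\infty$.

\section{Main properties of the dynamics}\label{S3}

\begin{assumption}\label{a:E}
For every $\rho>0$ we have $\inf_{|v-v^\star|\ge\rho}\EE(v)>\uE$. Moreover, $\EE$ is
$C^2$ in a neighbourhood of $v^\star$, and $H=\nabla^2\EE(v^\star)$ is positive
definite.
\end{assumption}

This assumption is in force in Sections~\ref{S3} and~\ref{S4}. In the present
section and in the proofs of the next one we normalize $v^\star=0$ and $\uE=0$. Let
$h_-$ and $h_+$ be the smallest and largest eigenvalues of $H$. For a symmetric
positive definite matrix $A$, define
\[
\kappa_A=\max_{z\ne0}\frac{\tr\big(D(z)AD(z)\big)}{z\cdot Az}.
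\]
Then $\kappa\le\kappa_A\le\kappa\operatorname{cond}(A)$, where
$\operatorname{cond}(A)$ is the condition number. For anisotropic noise and diagonal
$A$ we have $\kappa_A=1$. Our parameters will always satisfy
\begin{equation}\label{eq:delta}
\lambda^2+\kappa_H\sigma^2\le(1-\delta)\lambda\qquad\text{for some }\delta\in(0,1).
\end{equation}
This implies $\lambda<1$ and $\lambda^2+\kappa\sigma^2\le1$, so $|dV/dt|\le V$ by
\eqref{eq:var}.

\subsection{Almost monotone functionals}

We first extend the bottom of the global well to a convex function on $\RR^d$.

\begin{lemma}\label{l:U}
There are $U\in C^2(\RR^d)$ and $u_0>0$, depending only on $\EE$ and $\delta$, such
that
\begin{equation}\label{eq:U}
\min\{U,u_0\}=\min\{\EE,u_0\},\qquad \frac{h_-}4|v|^2\le U(v)\le h_+|v|^2,\qquad
|\nabla U(v)|\le2h_+|v|.
\end{equation}
If \eqref{eq:delta} holds, then for all $v,v_*$ and $\beta$,
\begin{equation}\label{eq:step}
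\la U(v')\ra\le U+\lambda\gamma(U_*-U)-a\lambda\gamma|z|^2,\qquad a:=\delta h_-/4 .
\end{equation}
\end{lemma}

\begin{proof}
Let $g(v)=\EE(v)-\frac12v\cdot Hv$, so that $|\nabla^jg(v)|=o(|v|^{2-j})$ as $v\to0$
for $j=0,1,2$. Let $\zeta$ be a smooth cutoff equal to $1$ on $B_1$ and supported in
$B_2$. Put $U(v)=\frac12v\cdot Hv+\zeta(v/\rho)g(v)$. The Hessian of the last term
tends to zero uniformly as $\rho\to0$, so we can fix $\rho$ with
\[
(1-\delta/4)H\le\nabla^2U\le(1+\delta/4)H\quad\text{on }\RR^d .
\]
Since $U=\EE$ on $B_\rho$, \eqref{eq:U} holds for any positive
$u_0<\inf_{|v|\ge\rho}\min\{\EE,U\}$.

Let $\bar v=v+\lambda\gamma z$. Strong convexity and Taylor's formula give
\begin{align*}
U(\bar v)&\le U+\lambda\gamma(U_*-U)
-\tfrac12(1-\delta/4)\lambda\gamma(1-\lambda\gamma)\,z\cdot Hz,\\
\la U(v')\ra&\le U(\bar v)+\tfrac12(1+\delta/4)\kappa_H\sigma^2\gamma^2\,z\cdot Hz .
\end{align*}
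By \eqref{eq:delta},
$(1-\delta/4)\lambda(1-\lambda\gamma)-(1+\delta/4)\kappa_H\sigma^2\gamma
\ge\delta\lambda-\frac\delta4(\lambda+\kappa_H\sigma^2)\ge\delta\lambda/2$.
This proves \eqref{eq:step}.
\end{proof}

The first property in \eqref{eq:U} shows that $\EE$ and $U$ rank a pair in the same
way as soon as one of the two points lies in the basin $\{U<u_0\}$. Precisely,
\begin{equation}\label{eq:order}
U(w)<u_0\quad\Longrightarrow\quad \EE(v)-\EE(w)\ge\min\{U(v),u_0\}-U(w).
\end{equation}
We will follow the quantities
\begin{align*}
\UU(t)&=\int U\,df_t,& Z(t)&=\int_{\{U\ge u_0\}}U\,df_t,\\
G_u(t)&=\int(1-U/u)_+\,df_t,& N_\alpha(t)&=\int e^{-\alpha\min\{U,u_0\}}\,df_t .
\end{align*}
Note that $G_u(t)\le f_t(U<u)$. Moreover, \eqref{eq:step} gives
$d\UU/dt\le\lambda\UU$, and hence
\begin{equation}\label{eq:apriori}
\UU(t)\le e^{\lambda t}\UU(0),\qquad \lambda\int_0^tZ\,dt'\le e^{\lambda t}\UU(0).
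\end{equation}

\begin{lemma}\label{l:mono}
Assume \eqref{eq:delta}. For $0\le s\le t$, $0<\alpha\le\beta$ and $0<u\le u_0/2$,
\begin{align}
N_\alpha(t)&\ge N_\alpha(s)-\alpha e^{-\alpha u_0}\,\lambda\int_s^tZ\,dt',
\label{eq:N}\\
G_u(t)&\ge G_u(s)-\frac1u\Big(\frac1\beta+e^{-\beta u_0/2}\,\lambda\int_s^tZ\,dt'\Big).
\label{eq:G}
\end{align}
\end{lemma}

\begin{proof}
Let $\psi:[0,u_0]\to(0,\infty)$ be continuous and nonincreasing, and suppose that
$e^{\beta x}\psi(x)$ is nondecreasing. Let $\bar\psi=\psi$ on $[0,u_0)$ and
$\bar\psi=0$ on $[u_0,\infty)$. The function $\Phi(x)=\int_x^\infty\bar\psi$ is
convex, and $\Phi(y)-\Phi(x)\ge-\bar\psi(x)(y-x)$. Using \eqref{eq:step} and then
exchanging $v$ and $v_*$ on $\{U>U_*\}$, we get
\[
\frac d{dt}\int\Phi(U)\,df_t\ge\lambda\iint\gamma\,\bar\psi(U)(U-U_*)
=\lambda\iint_{\{U<U_*\}}(U_*-U)\big[\gamma_*\bar\psi(U_*)-\gamma\bar\psi(U)\big].
\]
If $u_0\le U<U_*$, the bracket vanishes. If $U<U_*<u_0$, it is nonnegative, because
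detailed balance gives
$\gamma\psi(U)=\gamma_*e^{\beta(U-U_*)}\psi(U)\le\gamma_*\psi(U_*)$. If
$U<u_0\le U_*$, then $\gamma\psi(U)\le e^{\beta(U-u_0)}\psi(U)\le\psi(u_0)$.
Consequently
\[
\frac d{dt}\int\Phi(U)\,df_t\ge-\lambda\psi(u_0)Z .
\]
The choice $\psi(x)=\alpha e^{-\alpha x}$ gives \eqref{eq:N}. For
$\psi(x)=\min\{1,e^{-\beta(x-u)}\}$ we have $\psi(u_0)\le e^{-\beta u_0/2}$ and
$(u-x)_+\le\Phi(x)\le(u-x)_++1/\beta$, which gives \eqref{eq:G}.
\end{proof}

\subsection{Entering the basin of the global minimizer}

Put $b=2^{-13}u_0h_-/h_+$ and $S=\{U\le b\}$. In the rest of this section we assume
that
\begin{equation}\label{eq:p}
G_b(0)\ge2p\qquad\text{for some }p>0,
\end{equation}
which is true when $v^\star\in\supp f_0$. Taking $U$ and $u_0$ for $\delta=1/2$, and
taking $p=G_b(0)/2$, we define
\begin{equation}\label{eq:theta}
\theta=\theta(\EE,f_0)=\min\Big\{\frac p8,\ \frac{\kappa}{2\kappa_H}\Big\}.
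\end{equation}
Each of the following three conditions keeps the particles outside the basin from
escaping to infinity. None of them involves $\beta$.

\begin{assumption}\label{a:P}
One of the following holds.
\begin{itemize}
\item[\rm(P1)] $\lambda^2+\kappa\sigma^2\le\theta\lambda$.
\item[\rm(P2)] $\lambda^2+\kappa_H\sigma^2<\lambda$, the support of $f_0$ is compact,
and the noise is anisotropic with $0\le\lambda+\sigma\xi_1\le1$ almost surely.
\item[\rm(P3)] $\lambda^2+\max\{\kappa_H,\kappa_A\}\sigma^2<\lambda$ for a symmetric
positive definite matrix $A$ with respect to which $\EE$ is confining. By this we
mean that for each $\eps>0$ there is $C_\eps\ge0$ such that
\begin{equation}\label{eq:conf}
\EE(w)<\EE(v)\quad\Longrightarrow\quad w\cdot Aw\le(1+\eps)\,v\cdot Av+C_\eps .
\end{equation}
\end{itemize}
\end{assumption}

Conditions (P1) and (P2) put no further restriction on $\EE$. The bounded noise in
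(P2) is a standard device in kinetic opinion models \cite{Toscani}, and it includes
the case $\sigma=0$. Property \eqref{eq:conf} is invariant under translations;
examples are given in Section~\ref{S5}.

Under (P1), \eqref{eq:delta} holds with $\delta=1/2$, and we use this $\delta$ and
the $p$ of \eqref{eq:theta}. Under (P2) or (P3) we take
$\delta=1-\lambda-\kappa_H\sigma^2/\lambda$. The constants in the rest of this
section never depend on $\beta$ or $t$. Under (P1) they depend only on $\EE$ and
$f_0$. Under (P3) they depend on $f_0$ only through $p$ and an upper bound for
$\UU(0)$.

\begin{proposition}\label{p:enter}
Let Assumption~\ref{a:P} and \eqref{eq:p} hold. There are constants $\tau$ and
$\beta_1$ such that, for every $\beta\ge\beta_1$, we have $G_{u_0/2}(t_1)\ge15/16$ at
some time $t_1\le\tau/\lambda$.
\end{proposition}

\begin{proof}
Fix $\tau>0$. By \eqref{eq:apriori}, \eqref{eq:G} and \eqref{eq:p}, for all $\beta$
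large enough in terms of $\tau$,
\begin{equation}\label{eq:mass}
P:=f_t(S)\ge p\qquad\text{for }0\le t\le\tau/\lambda .
\end{equation}
Suppose that $G_{u_0/2}<15/16$ on this whole interval. We show that, for large
$\beta$, this forces $\tau\le\tau_0$ with a constant $\tau_0\ge0$ that does not depend
on $\tau$. The proposition then holds with $\tau=\tau_0+1$.

\smallskip\noindent\emph{Case (P1).}
Let $\rho^2=4b/h_-$, so that $S\subset B_\rho$. From $G_{u_0/2}\ge1-2\UU/u_0$ we get
$\UU>u_0/32$, and therefore
\[
|m|^2+2V=\int|v|^2\,df_t>\frac{u_0}{32h_+}=64\rho^2 .
\]
By \eqref{eq:order}, $q\ge P/2$ outside $S$. By symmetry, $\int_Sq\,df_t\ge P^2/2$.

If $|m|\ge3\rho$, then $\frac23|m|\le|v-m|\le\frac43|m|$ on $S$. Hence
$V\ge2p\rho^2$ and
\[
\int_Sq\,|v-m|^2\,df_t\ge\frac29P^2|m|^2\ge\frac P8\int_S|v-m|^2\,df_t .
\]
If $|m|<3\rho$, then $V\ge16\rho^2\ge\int_S|v-m|^2df_t$, and so
$\int_{S^c}|v-m|^2df_t\ge V$. In both cases $V\ge2p\rho^2$ and
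$\int q\,|v-m|^2df_t\ge pV/4$. Now \eqref{eq:var} and $\theta\le p/8$ give
$dV/dt\le-\lambda pV/8$. Thus $2p\rho^2\le V(0)e^{-p\tau/8}$, which bounds $\tau$.

\smallskip\noindent\emph{Cases (P2) and (P3): a moment bound.}
We claim that $\UU\le K_0$ on $[0,\tau/\lambda]$, with $K_0>0$ independent of $\tau$.
Under (P2), the coordinate $v_i'=v_i+\gamma(\lambda+\sigma\xi_i)z_i$ lies between
$v_i$ and $v_{*,i}$. Any cube $[-L,L]^d$ that carries $f_0$ therefore carries $f_t$,
and the claim follows.

Under (P3), let $W(v)=v\cdot Av$ and $\delta'=1-\lambda-\kappa_A\sigma^2/\lambda>0$.
Expanding the square gives
\begin{equation}\label{eq:W}
\la W(v')\ra\le W+\lambda\gamma(W_*-W)-\delta'\lambda\gamma\,W(z).
\end{equation}
By symmetrization and \eqref{eq:conf},
\[
\iint\gamma(W_*-W)=\iint_{\{\EE_*<\EE\}}(2\gamma-1)(W_*-W)\le\eps\int W\,df_t+C_\eps .
\]
Keeping only $v_*\in S$ and using $W(z)\ge\frac12W-W_*$, we also have
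\[
\iint\gamma\,W(z)=\frac12\iint W(z)\ge\frac p4\int W\,df_t-\max_SW .
\]
With $\eps=\delta'p/8$ it follows that
$\frac d{dt}\int W df_t\le\lambda\big(C_\eps+\max_SW-\eps\int Wdf_t\big)$. This proves
the claim.

\smallskip\noindent\emph{Cases (P2) and (P3): transfer of mass.}
Since $\frac{31}{32}f_t(U<2b)\le G_{u_0/2}<\frac{15}{16}$, we have
$f_t(U\ge2b)\ge1/32$. Markov's inequality then gives
$f_t(2b\le U\le64K_0)\ge1/64$.

Choose $k>0$ with $pe^{k\lambda b/2}=2$. If $U\ge2b$ and $v_*\in S$, then
$\gamma\ge1/2$ and $\la U(v')\ra\le U-\lambda b/2$. By Jensen's inequality and
\eqref{eq:mass},
\[
\int\la e^{-kU(v')}\ra\,f_t(dv_*)\ge2e^{-kU}\qquad\text{when }U\ge2b.
\]
If $U<2b$, convexity and \eqref{eq:step} give, for every $v_*$,
\[
\la e^{-kU(v')}\ra-e^{-kU}\ge-k\gamma(U_*-U)_+\ge-k\big(\beta^{-1}+e^{-\beta u_0/2}U_*\big).
\]
In the last step we used $\gamma\le e^{-\beta(U_*-U)}$ when $U_*<u_0$, and
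$\gamma\le e^{-\beta u_0/2}$ otherwise. Adding the two contributions, we find for
large $\beta$
\[
\frac d{dt}\int e^{-kU}df_t\ge\frac{e^{-64kK_0}}{64}
-k\big(\beta^{-1}+K_0e^{-\beta u_0/2}\big)\ge\frac{e^{-64kK_0}}{128}.
\]
The integral stays in $[0,1]$, so $\tau\le128\,e^{64kK_0}$.
\end{proof}

\subsection{Concentration}

Once most of the mass is in the basin, $\UU$ decreases. The dissipation due to the
comparison of objective values is
\[
J(t)=\iint_{\{U_*<\min\{U,u_0\}\}}(2\gamma-1)(U-U_*).
\]
Its integrand is nonnegative by \eqref{eq:gamma} and \eqref{eq:order}.

\begin{proposition}\label{p:stay}
In the setting of Proposition~\ref{p:enter} there are constants $K$ and
$\beta_2\ge\beta_1$ such that, for $\beta\ge\beta_2$ and $t\ge t_1$,
\begin{equation}\label{eq:trapped}
G_{u_0/2}(t)\ge\frac78,\qquad \frac{d\UU}{dt}\le-\frac\lambda2J-2a\lambda V .
\end{equation}
Moreover,
\begin{equation}\label{eq:K}
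\sup_{t\ge0}\UU(t)+\lambda\int_0^\infty(Z+V)\,dt\le K .
\end{equation}
\end{proposition}

\begin{proof}
Let $\beta\ge4/u_0$, and let $t^*\in(t_1,\infty]$ be the first time after $t_1$ at
which $G_{u_0/2}=7/8$. On $[t_1,t^*)$ we have $f_t(U<u_0/2)\ge7/8$. If $U\ge u_0$ and
$U_*<u_0/2$, then $2\gamma-1\ge\tanh1>3/4$ and $U-U_*\ge U/2$. Hence
$J\ge\frac34\cdot\frac12\cdot\frac78Z\ge Z/4$. Symmetrizing \eqref{eq:step} gives
\[
\frac{d\UU}{dt}\le-\lambda\iint_{\{U_*<U\}}(2\gamma-1)(U-U_*)-2a\lambda V .
\]
The pairs with $U_*<u_0$ contribute $-\lambda J$. Those with $u_0\le U_*<U$
contribute at most $\lambda Z/8\le\lambda J/2$. This proves \eqref{eq:trapped} on
$[t_1,t^*)$, and integration yields
\[
\lambda\int_{t_1}^{t^*}\Big(\frac Z8+2aV\Big)dt\le\UU(t_1)\le e^\tau\UU(0).
\]
If $t^*$ were finite, \eqref{eq:G} would give
\[
G_{u_0/2}(t^*)\ge\frac{15}{16}-\frac2{u_0}\Big(\frac1\beta+8e^{\tau-\beta u_0/2}\UU(0)\Big)
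>\frac78
\]
for large $\beta$, a contradiction. So $t^*=\infty$. To complete \eqref{eq:K}, use
\eqref{eq:apriori} and $V\le2\UU/h_-$ on $[0,t_1]$.
\end{proof}

\begin{corollary}\label{c:limit}
For $\beta\ge\beta_2$ there is $\tilde v\in\RR^d$ such that $m(t)\to\tilde v$ and
$V(t)\to0$ as $t\to\infty$. Moreover,
$\lim_{t\to\infty}\UU(t)=U(\tilde v)=\EE(\tilde v)<u_0/2$.
\end{corollary}

\begin{proof}
Since $|dV/dt|\le V$, we have $V(t)\le e\int_t^{t+1}V\,dt'\to0$ by \eqref{eq:K}. If
$U,U_*<u_0$, then $|\gamma-\frac12|\le\frac\beta4|U-U_*|\le C\beta|z|$. Otherwise
$\max\{U,U_*\}\ge u_0$, and \eqref{eq:U} gives $|z|\le C\max\{U,U_*\}$. By
\eqref{eq:mean}, $|dm/dt|\le C\lambda(\beta V+Z)$. This is integrable in time, so
$m(t)$ has a limit $\tilde v$, and $\int|v-\tilde v|^2df_t\to0$. It follows that
$\UU(t)\to U(\tilde v)$. Passing to the limit in $G_{u_0/2}\ge7/8$ gives
$U(\tilde v)<u_0/2$, and then $U(\tilde v)=\EE(\tilde v)$.
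\end{proof}

\section{Convergence to the global minimizer}\label{S4}

We now estimate the error of the limit point and the speed at which the population
approaches $v^\star$. We first allow any noise law, and then use the exploration
provided by Gaussian noise.

\subsection{The case of general noise}

\begin{theorem}\label{t:main}
Let $f_0$ have finite second moment and $v^\star\in\supp f_0$, and let
Assumptions~\ref{a:E} and~\ref{a:P} hold. There are $\beta_0,c,C>0$ such that the
following is true for every $\beta\ge\beta_0$. The solution of \eqref{eq:duhamel}
satisfies $V(t)\to0$ and $m(t)\to\tilde v$ for some $\tilde v\in\RR^d$, and
\begin{equation}\label{eq:main}
\EE(\tilde v)\le\uE+r(\beta)+e^{-c\beta}.
\end{equation}
Moreover, for all $\alpha\in[\beta_0,\beta]$ and $t\ge0$,
\begin{equation}\label{eq:rate}
\int|v-v^\star|^2\,df_t\le C\Big(r(\alpha)+\frac1\alpha+e^{-\lambda M_\alpha t/16}\Big).
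\end{equation}
Under {\rm(P1)}, the constants $\beta_0,c,C$ depend only on $\EE$ and $f_0$.
\end{theorem}

\begin{proof}
Convergence is given by Corollary~\ref{c:limit}. By \eqref{eq:U} and \eqref{eq:p},
$N_\alpha(0)\ge M_\alpha\ge pe^{-\alpha b}$. Together with \eqref{eq:N} and
\eqref{eq:K}, this gives
\begin{equation}\label{eq:Nlower}
N_\alpha(t)\ge(1-\eps_\alpha)M_\alpha\quad\text{for all }t\ge0,\ \alpha\le\beta,
\qquad\text{where }\eps_\alpha=\frac{K\alpha}p\,e^{-\alpha(u_0-b)} .
\end{equation}
Also $r(\alpha)\le b+\alpha^{-1}\log(1/p)$. We can therefore choose
$\beta_0\ge\beta_2$ such that, for all $\alpha\ge\beta_0$,
\[
\eps_\alpha\le\frac12,\qquad \frac{2\eps_\alpha}\alpha\le e^{-\alpha u_0/2},\qquad
r(\alpha)+\frac4\alpha\le u_0 .
\]
As $t\to\infty$, $N_\beta(t)\to e^{-\beta\EE(\tilde v)}$. Taking logarithms in
\eqref{eq:Nlower} with $\alpha=\beta$ gives
$\EE(\tilde v)\le r(\beta)+2\eps_\beta/\beta$. This proves \eqref{eq:main} with
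$c=u_0/2$.

For \eqref{eq:rate}, let $L=r(\alpha)+2/\alpha$. Then
\[
\tfrac12M_\alpha\le N_\alpha(t)\le f_t(U\le L)+e^{-2}M_\alpha ,
\]
so $f_t(U\le L)\ge M_\alpha/4$. If $U_*\le L$ and $U\ge L+2/\alpha$, then
$\EE-\EE_*\ge2/\alpha\ge2/\beta$ by \eqref{eq:order}, and hence $2\gamma-1\ge1/2$.
Therefore
\[
J\ge\frac{M_\alpha}8\int\Big(U-L-\frac2\alpha\Big)_+df_t
\ge\frac{M_\alpha}8\Big(\UU-r(\alpha)-\frac4\alpha\Big).
\]
We insert this in \eqref{eq:trapped} and apply Gr\"onwall's inequality from time
$t_1$. Since $\UU\le K$ and $\lambda M_\alpha t_1\le\tau$, we obtain
\[
\UU(t)\le r(\alpha)+\frac4\alpha+Ke^{\tau}e^{-\lambda M_\alpha t/16}
\qquad\text{for all }t\ge0 .
\]
By \eqref{eq:U}, this implies \eqref{eq:rate}.
\end{proof}

\begin{remark}\label{r:compare}
Theorem~4.1 of \cite{BBP} concerns positive bounded $\EE\in C^2(\RR^d)$ with
$|\nabla\EE|\le c_1$ and $\|\nabla^2\EE\|\le c_2$. It gives
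$\EE(\tilde v)\le\uE+r(\beta)+(\log2)/\beta$ under the two conditions
\begin{gather}
\mu:=\lambda e^{-\beta(\sup\EE-\uE)}-\lambda^2-\kappa\sigma^2>0,\label{eq:old1}\\
\frac{2\beta\big(\sqrt2\lambda c_1+(\lambda^2+\kappa\sigma^2)c_2\big)}{\mu M_\beta}
\max\{\sqrt{V(0)},V(0)\}<\frac12 .\label{eq:old2}
\end{gather}
For large $\beta$, the first condition fails for every fixed $\lambda$, and the second
fails for every fixed $f_0$ other than a Dirac mass. When both hold,
$V(t)\le V(0)e^{-\mu t}$, and \eqref{eq:mean} gives
$|\EE(m(t))-\EE(m(0))|\le2c_1\lambda\sqrt{V(0)}/\mu<1/(2\beta)$. The initial mean is
then already almost as good as the limit.

In (P1), the factor $e^{-\beta(\sup\EE-\uE)}$ of \eqref{eq:old1} is replaced by the
constant $\theta$. In (P2) and (P3) it is replaced by $1$, at the price of using
$\kappa_H$ or $\max\{\kappa_H,\kappa_A\}$ in place of $\kappa$. No counterpart of
\eqref{eq:old2} is needed. Note that \eqref{eq:old1} implies (P1) for large $\beta$.
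Under Assumption~\ref{a:E}, and for $v^\star\in\supp f_0$, the conclusion of
\cite{BBP} therefore holds without \eqref{eq:old2} once $\beta$ exceeds a threshold
depending only on $\EE$ and $f_0$.
\end{remark}

\subsection{The case of Gaussian noise}

If $f_0$ has a bounded density, then $M_\beta=O(\beta^{-d/2})$. The term $r(\beta)$ in
\eqref{eq:main} is then at least of order $(\log\beta)/\beta$, and the rate in
\eqref{eq:rate} deteriorates as the accuracy improves. Both losses disappear under
the following assumption.

\begin{assumption}\label{a:noise}
We have $\sigma>0$, and $\xi$ has a density that is bounded away from zero on every
compact set. Moreover, the set of pairs with $\det D(v_*-v)\ne0$ has positive
$f_0\otimes f_0$ measure.
\end{assumption}

The first part covers Gaussian noise. The second holds for every $f_0$ with a
density. For isotropic noise it only says that $f_0$ is not a Dirac mass, which is
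necessary because Dirac masses are stationary. We call a constant \emph{local} if it
depends only on $d$, $H$, $\lambda$, $\sigma$ and the law of $\xi$.

\begin{theorem}\label{t:gauss}
Let $f_0$ have finite second moment, and let Assumptions~\ref{a:E} and~\ref{a:noise}
hold. Suppose either that {\rm(P3)} holds, or that $v^\star\in\supp f_0$ and
{\rm(P1)} holds. There are local constants $c_\star,C_\star>0$ and constants
$\beta_0,C>0$ such that, for every $\beta\ge\beta_0$,
\begin{equation}\label{eq:gauss}
\int|v-v^\star|^2\,df_t\le Ce^{-c_\star t}+\frac{C_\star}\beta\qquad\text{for all }t\ge0 .
\end{equation}
Moreover, $V(t)\to0$ and $m(t)\to\tilde v$ for some $\tilde v\in\RR^d$, with
\begin{equation}\label{eq:gauss2}
\EE(\tilde v)\le\uE+\frac{C_\star}\beta .
\end{equation}
\end{theorem}

The proof needs two lemmas. We will obtain lower bounds on $f_t$ by inserting lower
bounds on $Q$ into \eqref{eq:duhamel}, a classical technique for the Boltzmann
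equation \cite{PW}.

\begin{lemma}\label{l:density}
Let $\lambda\le1$ and let Assumption~\ref{a:noise} hold. For every $\Lambda\ge1$ there
is $c_\Lambda>0$, depending only on $\Lambda$, $d$, $\sigma$ and the law of $\xi$, with
the following property. If $R>0$,
\begin{equation}\label{eq:pairs}
|v|,|v_*|\le\Lambda R,\qquad \min_i|D(z)_{ii}|\ge R/\Lambda,
\end{equation}
and $\gamma\ge1/2$, then $\mathrm{Law}(v')\ge c_\Lambda R^{-d}\,\Leb$ on $B_R$.
\end{lemma}

\begin{proof}
Let $p_\xi$ be the density of $\xi$, and let
$\bar v=v+\lambda\gamma z\in B_{\Lambda R}$. The density of $v'$ at $w$ is
$p_\xi\big((\sigma\gamma D(z))^{-1}(w-\bar v)\big)/|\det(\sigma\gamma D(z))|$. For
$w\in B_R$ the argument of $p_\xi$ has norm at most $4\Lambda^2/\sigma$, and the
denominator is at most $(2\sigma\Lambda R)^d$.
\end{proof}

We measure the density near the minimizer at the current scale of the population.
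When $\UU(t)>0$, put
\[
R(t)=\Big(\frac{\UU(t)}{16h_+}\Big)^{1/2},\qquad
x(t)=\max\big\{x\ge0:\ f_t\ge xR(t)^{-d}\,\Leb\text{ on }B_{R(t)}\big\}.
\]
Since $f_t$ has mass one, $x(t)\le1/\Leb(B_1)$.

\begin{lemma}\label{l:double}
Assume \eqref{eq:delta} and Assumption~\ref{a:noise}, with $\delta$ chosen as in
Section~\ref{S3}. There are local constants $T\ge2$, $\eps\in(0,1/2]$ and $C_0>0$ with
the following property. If \eqref{eq:trapped} holds on $[s,s+T]$, and
\[
\UU(s)\ge C_0/\beta,\qquad \UU(s+T)\ge(1-\eps)\,\UU(s),
\]
then $x(s+T)\ge2x(s)$.
\end{lemma}

\begin{proof}
Write $u=\UU(s)$, $R=R(s)$ and $\ell=R/(2\sqrt d)$. Let
\[
\Omega=\{u/4\le U\le2u\},\qquad \Lambda=\max\big\{4\sqrt d,\ (128h_+/h_-)^{1/2}\big\}.
\]
By \eqref{eq:U}, $U\le u/16$ on $B_R$ and $\Omega\subset B_{\Lambda R}$. Define the
local constants
\[
c_d=(2\sqrt d)^{-d}\int_{\RR^d}\Big(\frac14-|w|\Big)_+dw,\qquad
\eta=\frac{c_\Lambda c_d}2,\qquad T=\max\Big\{2,\ \frac{2^{d+4}e}{\eta^2}\Big\}.
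\]
Below, $t\in[s,s+T]$ and $C$ denotes a local constant.

\smallskip\noindent\emph{Step 1: almost all the mass lies in $\Omega$.}
By \eqref{eq:trapped}, $u/2\le\UU(t)\le u$ and $2a\lambda\int_s^{s+T}V\,dt\le\eps u$.
Since $|dV/dt|\le V$ and $T\ge1$, we get $V(t)\le e\eps u/(2a\lambda)$. The bound
$|U-U_*|\le2h_+(|v|+|v_*|)|z|$ and the Cauchy--Schwarz inequality now give
\[
\int|U-\UU(t)|\,df_t\le\iint|U-U_*|\le C\sqrt{uV(t)}\le C\sqrt\eps\,u .
\]
Outside $\Omega$ we have $|U-\UU(t)|\ge u/4$. We can therefore fix $\eps$ so that
\begin{equation}\label{eq:bulk}
f_t(\Omega^c)\le\frac1{2T}\le\frac14 .
\end{equation}
Since $f_t(U<u_0/2)\ge7/8$, the set $\Omega$ meets $\{U<u_0/2\}$, and so $u/4<u_0$.
Then \eqref{eq:order} gives
\begin{equation}\label{eq:gap}
\EE(v)-\EE(w)\ge\frac{3u}{16}\qquad\text{for }v\in\Omega,\ w\in B_R .
\end{equation}

\smallskip\noindent\emph{Step 2: particles near the minimizer attract new ones.}
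For $y\in\{-\ell,\ell\}^d$, set
\[
\chi_y(v,t)=\Big(\frac14+\frac{t-s}{4T}-\frac{|v-y|}\ell\Big)_+,\qquad
X_y(t)=\int\chi_y(\cdot,t)\,df_t,\qquad X(t)=\min_yX_y(t).
\]
We have $0\le\chi_y\le1$, and $\chi_y$ vanishes outside $B(y,\ell/2)\subset B_R$. Also
$\int\chi_y\,dv\ge c_dR^d$, so $X(s)\ge c_d\,x(s)$.

Given $v\in\Omega$, choose $y_i=-\ell$ if $v_i\ge0$ and $y_i=\ell$ otherwise. Every
$v_*\in B(y,\ell/2)$ then satisfies $|z_i|\ge\ell/2\ge R/\Lambda$ for all $i$. Thus
\eqref{eq:pairs} holds for both types of noise, and $\gamma\ge1/2$ by \eqref{eq:gap}.
The ball $B(y,\ell/2)$ has mass at least $X(t)$. Let $Q_\Omega(f_t)$ be the part of
$Q(f_t)$ that comes from $v\in\Omega$. Lemma~\ref{l:density} and \eqref{eq:bulk} give
\begin{equation}\label{eq:gain}
Q_\Omega(f_t)\ge\tfrac12c_\Lambda X(t)R^{-d}\,\Leb\quad\text{on }B_R .
\end{equation}

\smallskip\noindent\emph{Step 3: the new particles accumulate.}
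The function $X_y$ is Lipschitz, and
\[
\frac{dX_y}{dt}\ge\frac1{4T}f_t(\chi_y>0)+\iint\big(\la\chi_y(v',t)\ra-\chi_y(v,t)\big).
\]
We split the double integral into four parts.
\begin{itemize}
\item If $v\in\Omega$, then $\chi_y(v,t)=0$. By \eqref{eq:gain}, these pairs contribute
at least $\eta X(t)$.
\item If $\chi_y(v,t)>0$ and $v_*\in\Omega$, then $\gamma\le e^{-3\beta u/16}$ by
\eqref{eq:gap}, and $\la|v'-v|\ra\le\gamma|z|\le2\Lambda R\gamma$. The integrand is
therefore at least $-4\sqrt d\,\Lambda e^{-3C_0/16}$. We fix $C_0$ so that this is at
least $-1/(4T)$. The term $f_t(\chi_y>0)/(4T)$ then absorbs the loss.
\item The pairs with $\chi_y(v,t)>0$ and $v_*\notin\Omega$ contribute at least
$-X_y/(2T)$, by \eqref{eq:bulk}.
\item For all other pairs $\chi_y(v,t)=0$, so the integrand is nonnegative.
\end{itemize}
Hence $dX_y/dt\ge\eta X-X_y/(2T)$. Dropping the first term gives
$X(t)\ge e^{-1/2}X(s)\ge X(s)/2$. Inserting this bound back into the inequality gives
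$X(t)\ge\eta(t-s)X(s)/4$. In particular,
\[
X(t)\ge\tfrac18\eta\,c_dT\,x(s)\qquad\text{for }s+T-1\le t\le s+T .
\]
We apply \eqref{eq:duhamel} and \eqref{eq:gain} on this last unit interval and find
\[
f_{s+T}\ge\frac{\eta^2T}{8e}\,x(s)R^{-d}\,\Leb\ge2^{d+1}x(s)R^{-d}\,\Leb
\quad\text{on }B_R .
\]
Since $R/2\le R(s+T)\le R$, it follows that $x(s+T)\ge2x(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gauss}]
Fix $R>0$. For large $\Lambda$, the set of pairs satisfying \eqref{eq:pairs} has
positive $f_0\otimes f_0$ measure. This set is symmetric and does not depend on
$\beta$, so $\gamma\ge1/2$ on at least half of its measure. By \eqref{eq:duhamel},
$f_t\ge e^{-t}f_0$, and then $f_1\ge e^{-2}Q(f_0)$. Lemma~\ref{l:density} gives
\begin{equation}\label{eq:seed}
f_1\ge c(R)\,\Leb\quad\text{on }B_R,\qquad\text{with $c(R)>0$ independent of $\beta$.}
\end{equation}
Under (P3), $G_b(1)$ is thus bounded below and $\UU(1)\le e\,\UU(0)$ is bounded above,
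uniformly in $\beta$. The results of Section~\ref{S3} then apply to the solution
started from $f_1$, with constants independent of $\beta$. Under (P1) they apply
directly to $f_0$. In both cases there are $\beta_0$, $K$ and $t_2\ge1$, independent of
$\beta$, such that for $\beta\ge\beta_0$ we have $\UU\le K$ on $[0,\infty)$,
\eqref{eq:trapped} on $[t_2,\infty)$, and the conclusions of
Corollary~\ref{c:limit}.

By \eqref{eq:duhamel}, $\UU(t_2)\ge e^{-t_2}\UU(0)>0$ and $f_{t_2}\ge e^{-t_2}f_1$.
Applying \eqref{eq:seed} with $R^2=K/(16h_+)$ gives $x(t_2)\ge x_0$ for some $x_0>0$
independent of $\beta$.

Let $T$, $\eps$ and $C_0$ be as in Lemma~\ref{l:double}, and put $s_n=t_2+nT$. We have
$f_{s_{i+1}}\ge e^{-T}f_{s_i}$, and hence $e^{-T/2}R(s_i)\le R(s_{i+1})\le R(s_i)$. At
every step, therefore,
\[
x(s_{i+1})\ge e^{-(1+d/2)T}x(s_i).
\]
Suppose that $\UU(s_n)\ge C_0/\beta$. By monotonicity the same holds at
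$s_0,\dots,s_{n-1}$. Let $j$ be the number of indices $i<n$ with
$\UU(s_{i+1})<(1-\eps)\UU(s_i)$. Lemma~\ref{l:double} applies to the other $n-j$
indices, so
\[
\frac1{\Leb(B_1)}\ge x(s_n)\ge2^{\,n-j}e^{-(1+d/2)Tj}x_0 .
\]
It follows that $j\ge c'n-C'$, where $c'=\log2/\big(\log2+(1+d/2)T\big)$ is local and
$C'$ does not depend on $\beta$ or $n$. Thus, for every $n$,
\[
\UU(s_n)\le\max\Big\{\frac{C_0}\beta,\ K(1-\eps)^{c'n-C'}\Big\}.
\]
The function $\UU$ is bounded by $K$ and is nonincreasing after $t_2$. With
\eqref{eq:U}, this proves \eqref{eq:gauss} for $c_\star=c'\eps/T$ and
$C_\star=C_0\max\{1,4/h_-\}$. Finally,
$\EE(\tilde v)=\lim_{t\to\infty}\UU(t)\le C_0/\beta$, which proves \eqref{eq:gauss2}.
\end{proof}

\begin{remark}
By \eqref{eq:gauss}, the mean square error is $O(1/\beta)$ from a time
$O(\log\beta)$ onwards. The initial datum and the other local minima affect only
$\beta_0$ and the prefactor $C$. For anisotropic noise, the inequalities on $\lambda$
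and $\sigma$ in (P2) and (P3) hold under a bound that involves only the condition
numbers of $H$ and $A$, and not the dimension. By contrast, $\theta$, $\beta_0$ and the
constants in the estimates may depend very badly on $d$.
\end{remark}

\section{Examples and counterexamples}\label{S5}

\subsection{Benchmark functions}

Property \eqref{eq:conf} holds if $\EE(v)/(v\cdot Av)^s$ has a finite positive limit as
$|v|\to\infty$, for some $s>0$. With $A=I_d$, it also holds if $\EE$ equals its
supremum outside a ball, or if $\EE$ is an increasing function of $|v-v^\star|$. Any
bounded objective satisfying Assumption~\ref{a:E} becomes confining, with the same
minimizer and Hessian, after adding the penalty $(|v|-L)_+^2$ with $L>|v^\star|$.

The Rastrigin and Griewank functions used in \cite{BBP} are
\[
10+\frac1d\sum_{i=1}^d\big(v_i^2-10\cos(2\pi v_i)\big)\qquad\text{and}\qquad
1+\frac{|v|^2}{4000}-\prod_{i=1}^d\cos\frac{v_i}{\sqrt i}.
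\]
Both satisfy Assumption~\ref{a:E} with a diagonal Hessian, and both satisfy
\eqref{eq:conf} with $A=I_d$. For anisotropic Gaussian noise, Theorem~\ref{t:gauss}
therefore applies whenever $0<\sigma^2<\lambda(1-\lambda)$. The initial density may be
supported entirely in a wrong well.

\subsection{The order of the error}

No bound of order $o(1/\beta)$ can hold uniformly over initial data, even over data
close to $\delta_{v^\star}$. Let $\EE(v)=|v|^2$ and
$\lambda^2+\kappa\sigma^2=(1-\delta)\lambda$ with $\delta\in(0,1)$. Symmetrizing
\eqref{eq:W} with $W=\EE$ shows that $\int\EE\,df_t$ is nonincreasing. Suppose that
$\int\EE\,df_0\le\delta/\beta$. From
$\gamma\ge(1+e^{\beta\EE_*})^{-1}\ge\frac12-\frac14\beta\EE_*$ we get
$q\ge\frac12-\frac\delta4$. Lemma~\ref{l:moments} then gives
$dV/dt\le-\delta\lambda V/2$ and $|\tilde v-m(0)|\le4\sqrt{V(0)}/\delta$. If $f_0$ is a
sufficiently narrow Gaussian centred at a point where $\EE=\delta/(2\beta)$, we obtain
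$\EE(\tilde v)\ge\delta/(4\beta)$. This datum depends on $\beta$, and we claim no lower
bound for a fixed datum.

\subsection{A degenerate minimizer}

Theorem~4.1 of \cite{BBP} does not assume that $H$ is positive definite. In that
generality, the condition \eqref{eq:old2} on the initial datum cannot be removed, even
if a constant factor is allowed in the error estimate.

\begin{proposition}\label{p:counter}
Let $d=2$, $\sigma=0$ and $\EE(v)=1+\tanh\big((v_1^2-v_2^2)^2+v_1^6\big)$. There are a
compactly supported $f_0$ with $0\in\supp f_0$ and a sequence $\beta_j\to\infty$ with
the following property. For $\beta=\beta_j$ and $\lambda=e^{-\beta_j}/2$, condition
\eqref{eq:old1} holds, $m(t)$ has a limit $\tilde v_j$, and
\[
\frac{\EE(\tilde v_j)-\uE}{r(\beta_j)+1/\beta_j}\longrightarrow\infty
\qquad\text{as }j\to\infty .
\]
\end{proposition}

This function is positive, smooth and bounded, with bounded derivatives. It satisfies
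Assumption~\ref{a:E} with $v^\star=0$, except that $H=0$.

\begin{proof}
We have $\sup\EE-\uE=1$. For $\lambda=e^{-\beta}/2$ this gives $\mu=\lambda^2>0$ and
$\gamma\ge\lambda$. By Lemma~\ref{l:moments}, $V(t)\le V(0)e^{-\lambda^2t}$, and $m(t)$
converges uniformly over all data supported in $[-1,1]^2$. This square is invariant,
as is every closed convex set when $\sigma=0$. For fixed $\beta$, the limit $\tilde v$
is therefore a continuous function of such data in total variation.

Let $\rho_j=2^{-j}$ and
$g_j=\frac12(\delta_{(\rho_j,\rho_j)}+\delta_{(\rho_j,-\rho_j)})$. We will choose
weights with $w_1=1$ and $0<w_{j+1}\le w_j/2$, and set
\[
f^{(j)}=\frac{\sum_{i\le j}w_ig_i}{\sum_{i\le j}w_i},\qquad
f_0=\lim_{j\to\infty}f^{(j)} .
\]
Then $0\in\supp f_0$, $f_0\ge w_jg_j/2$ and $\|f_0-f^{(j)}\|_{TV}\le4w_{j+1}$.

Given $w_1,\dots,w_j$, choose $\beta_j\ge j$ with
$(1+\log(2/w_j))/\beta_j\le\rho_j^6$. The solution started from $f^{(j)}$ remains
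symmetric under $v_2\mapsto-v_2$, by uniqueness, and it remains supported in
$\{v_1\ge\rho_j\}$. Its limit point thus lies on the half-line
$\{v_1\ge\rho_j,\ v_2=0\}$, where $\EE-\uE\ge\tanh(\rho_j^4)>\rho_j^4/2$. By
continuity, we can choose $w_{j+1}$ so small that $\EE(\tilde v)-\uE>\rho_j^4/2$ for
every datum on the square within distance $4w_{j+1}$ of $f^{(j)}$. This applies in
particular to $f_0$.

On the other hand, $M_{\beta_j}\ge\frac12w_je^{-\beta_j\rho_j^6}$, so
$r(\beta_j)+1/\beta_j\le2\rho_j^6$. The ratio in the statement is at least
$\rho_j^{-2}/4$.
\end{proof}

\section{Conclusions}\label{S6}

At the kinetic level, pairwise information is enough to find a nondegenerate global
minimizer. The initial distribution need not be concentrated, and the interaction
strengths can stay fixed as $\beta$ grows. With Gaussian noise the population reaches
accuracy $O(1/\beta)$ in time $O(\log\beta)$ and keeps it for all later times.

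Several questions remain open. We do not know whether $\kappa_H$ can be replaced by
$\kappa$ in (P2) and (P3), or whether confinement is needed in (P3). Our estimates
concern the Boltzmann equation, and transferring them to the Nanbu and Bird algorithms
of \cite{BBP} requires a separate finite-particle analysis. Finally,
Proposition~\ref{p:counter} rules out the Laplace estimate at general degenerate
minimizers, but it does not rule out convergence at a slower rate.

\end{document}
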